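# Routing of Carrier-vehicle Systems with Few Skipped Rendezvous Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** A truck drives past $m$ rendezvous points in a fixed order while a drone carries one parcel at a time from the truck to each of $n$ customers. When the truck may not wait, routing the drone is NP-hard, but the case $m=n+1$ is known to reduce to bipartite matching. We ask how much difficulty each further rendezvous point adds. For $m=n+1+k$ and polynomially bounded integer weights, we give a randomized exact algorithm that uses $O^*(2^k)$ time and polynomial space. For arbitrary nonnegative rational weights, it yields a $(1+\varepsilon)$-approximation with a further factor polynomial in $1/\varepsilon$. Under the Exponential Time Hypothesis, the exact problem has no $O^*(2^{o(k)})$ algorithm. The method solves the more general problem of dividing $n+k$ items among $n$ agents into listed nonempty bundles, and it rests on a Jacobian determinant identity in characteristic two. In contrast, when the truck may wait, the routing problem is W[1]-hard with respect to the number of skipped points.

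**Keywords:** vehicle routing, fixed-parameter tractability, bipartite matching, algebraic algorithm, W[1]-hardness

## 1. Introduction

A delivery drone has a small payload, so it is often paired with a truck that serves as a moving depot. Mathew et al. [19] studied how to route the two vehicles together. Othman, Shurbevski, Karuno and Nagamochi [20] fixed the route of the truck and introduced four models. In the Last-Stretch Delivery Problem (LSDP), the drone may ride on the truck, and the truck may wait at a point while the drone makes a round trip. The alternating model (ALSDP) excludes rides. The no-wait versions of these two models (NW-LSDP and NW-ALSDP) exclude round trips.

Othman et al. proved that all four problems are NP-hard, and gave 2-approximation algorithms for metric instances whose route is a line. They also showed that the no-wait models reduce to bipartite matching when the numbers $m$ of rendezvous points and $n$ of customers satisfy $m=n+1$.

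We ask whether this tractable case is isolated. Suppose that there are $k=m-n-1$ *spare* points. In the NW-ALSDP the drone then skips exactly $k$ points, and only a matching problem remains once they are chosen. Trying all choices takes $m^{k+O(1)}$ time. It is not clear that this search can be avoided, because skipping one point may reassign customers along the entire route. To our knowledge, the question has not been considered before.

Other fixed-route models were studied by Boysen et al. [5] and by Krizanc et al. [16]. Bartlmae et al. [1] gave parameterized algorithms for a different problem, in which several drones relay one parcel. The no-wait models are also close to Job Interval Selection, which is fixed-parameter tractable in the number of jobs, in the number of selected jobs, and in the number of distinct interval end points [3], [13]. These parameters are unbounded even when $k=0$.

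The closest algorithmic results concern matching problems with a few exceptional objects. Björklund [4] combined a determinant with inclusion–exclusion over the elements outside the matching part of an exact cover problem, and Eiben et al. [11] developed a general sieve of this kind. Marx and Schlotter [18] treated matching with few couples, and Lassota et al. [17] treated bin packing with few small items. In these applications, the exceptional objects are identified before the algebraic computation starts. In our problem any $k$ interior points may be the skipped ones, and finding them is the whole difficulty. Eiben et al. [12] do handle an unknown exceptional part, and obtain $O^*(k^{O(k)})$ algorithms for certain graph packing problems above the matching number. Their method covers a set by triples, and they show that the corresponding exact partition problem over linear delta-matroids is W[1]-hard.

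We obtain the following results. The algorithms are randomized, and in the first three items the weights are polynomially bounded nonnegative integers.

- Both no-wait models can be solved in $O^*(2^k)$ time and polynomial space, with no metric assumption. The same holds for any problem of dividing $n+k$ items among $n$ agents into explicitly listed nonempty bundles. An $O^*(2^{o(k)})$ algorithm would contradict the Exponential Time Hypothesis (ETH).
- In the no-wait models, a best route that skips at most $s$ points can be found in $O^*(2^s)$ time. With waiting, this task is W[1]-hard in $s$. It is again fixed-parameter tractable if a best such route waits at no more than $q$ distinct points and $q$ is a second parameter.
- The no-wait models can be solved in $O^*(2^{m/2})$ time. With waiting, the base of the straightforward $O^*(2^m)$ bound is optimal under the Strong Exponential Time Hypothesis (SETH).
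- For arbitrary nonnegative rational weights, the no-wait models have a $(1+\varepsilon)$-approximation in time $2^k$ times a polynomial in the input length and $1/\varepsilon$.

The main idea is to write one polynomial for each customer, solve the resulting $n$ equations for $n$ of their $n+k$ variables, and evaluate the Jacobian determinant at the solution. Only $k$ variables are then left to sieve over, and they need not correspond to the skipped points. The use of square-zero elements in characteristic two comes from Koutis [15] and Williams [22]. The translation step in our proof is a characteristic-two form of the translation invariance of the Berezin integral [2].

Section 2 defines the models, and Section 3 proves the lower bounds. Sections 4 and 5 give the exact and the approximation algorithms, respectively. Section 6 lists the questions that remain.

## 2. Preliminaries

### 2.1 Notation

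We write $N$ for the length of the input. Except in Section 5, all weights are nonnegative integers bounded by $W$. The notation $O^*(\cdot)$ hides factors polynomial in $N$ and $W$, and *polynomial space* has the same meaning. For a polynomial $F$ and a monomial $\mu$, the coefficient of $\mu$ in $F$ is $[\mu]F$.

A randomized algorithm *finds* a specified kind of solution if it never returns an infeasible solution, and returns one of that kind with probability at least $1/2$ whenever one exists. Repetition reduces the error exponentially. Our reductions are deterministic, so the time lower bounds also apply to randomized algorithms under the randomized forms of the hypotheses.

We use the following known facts.

- **(F1)** Set Cover on $k$ elements has no $2^{o(k)}N^{O(1)}$ algorithm under ETH. It has no polynomial compression in $k$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [9], [10].
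- **(F2)** Given a graph whose vertices are partitioned into $s$ cliques, deciding whether it has an independent set of size $s$ is W[1]-hard in $s$. Under ETH it cannot be done in $\varphi(s)N^{o(s)}$ time for any computable $\varphi$ [9].
- **(F3)** Under SETH, for every $\delta>0$ there is a $d$ such that Hitting Set on $h$ elements, with sets of size at most $d$, has no $O(2^{(1-\delta)h})$ algorithm [8].
- **(F4)** Fix $d$ and $\delta>0$. From a family of sets of size at most $d$ on $h$ elements, one can compute in $2^{\delta h}h^{O(1)}$ time at most $2^{\delta h}$ such families, each with $O(h)$ members. A set is a hitting set of the original family if and only if it is a hitting set of one of the new families [14].

### 2.2 Problem Models

We restate the models of [20] in terms of steps. Let $R=\{r_1,\dots,r_m\}$, $m\ge2$, be the rendezvous points in route order, and let $C$ be a set of $n\ge1$ customers. A graph on $R\cup C$ with edge weights $w$ specifies the possible moves. The pair $e_i=(r_i,r_{i+1})$ is called a *leg*. There are two kinds of *steps*.

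- A *sortie* $(i,c,j)$, where $i\le j$ and $c\in C$ is adjacent to $r_i$ and $r_j$, leads from $r_i$ through $c$ to $r_j$. Its weight is $w(r_ic)+w(cr_j)$. If $i=j$, it is a *round trip*. Otherwise it is *forward*, and it covers the legs $e_i,\dots,e_{j-1}$.
- A *ride* leads from $r_i$ to $r_{i+1}$. It has weight $w(r_ir_{i+1})$ and covers $e_i$.

**The Last-Stretch Delivery Problem – LSDP**

**Instance:** A weighted graph on $R\cup C$ as above.

**Feasible Solution:** A sequence of consecutive steps from $r_1$ to $r_m$, called a *path*, in which each customer occurs in exactly one sortie.

**Objective:** Minimize the total weight of the steps.

The ALSDP forbids rides, the NW-LSDP forbids round trips, and the NW-ALSDP forbids both. The *decision version* asks for a feasible path whose weight is at most a given bound.

A path *skips* the points that it does not visit, and *waits* at the points where it makes round trips. Put $k=m-n-1$. A feasible path covers each leg exactly once, and a forward sortie that covers $j$ legs skips $j-1$ points. Counting the legs gives the following.

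**Observation 1** If a feasible path has $\sigma$ skipped points, $\rho$ rides and $b$ round trips, then $m-1=(n-b)+\sigma+\rho$, that is,
$$\sigma+\rho=k+b. \tag{1}$$
In particular, a no-wait path skips at most $k$ points.

We call an instance *line-metric* if every customer is adjacent to every point of $R$, and $w$ extends to a metric on $R\cup C$ with $w(r_ir_l)=w(r_ir_j)+w(r_jr_l)$ for $i<j<l$. This is the class for which [20] proves the ratio 2.

## 3. Hardness

Our lower bounds hold for line-metric instances, by the following transformation.

**Lemma 1** Let $I$ be an instance of the ALSDP (resp., NW-ALSDP) with weights in $\{0,1\}$, and let $t\ge0$ be an integer. In polynomial time, one can construct a bound $t'$ and a line-metric instance $I'$ on the same vertices, with integer edge weights at most $(m+1)(t+1)$, that have the following property. Whether or not rides are allowed in $I'$, its feasible paths of weight at most $t'$ are exactly the feasible paths of $I$ of weight at most $t$.

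*Proof.* Put $\Delta=t+1$ and $M=m\Delta$. Set $w'(rc)=M+w(rc)$ if $rc$ is an edge of $I$, and $w'(rc)=M+\Delta$ otherwise. Let the distance between $r_i$ and $r_j$ be $\Delta|i-j|$, and let the distance between two customers be $2M$.

Distances between $R$ and $C$ lie in $[M,M+\Delta]$, and nonzero distances within $R$ lie in $[\Delta,M]$. Hence all triangle inequalities hold.

Every feasible path makes $2n$ traversals of edges between $R$ and $C$, and so weighs at least $2nM$. A ride or a newly added edge contributes a further $\Delta>t$. The claim follows with $t'=2nM+t$. □

**Theorem 1** Set Cover on $k$ elements reduces in polynomial time to the decision versions of the NW-ALSDP and the NW-LSDP, on line-metric instances with polynomially bounded integer weights and exactly $k$ spare points. Hence these problems have no $O^*(2^{o(k)})$ algorithm under ETH, and no polynomial kernel in $k$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

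*Proof.* Suppose that we must cover a $k$-element set $X$ by at most $t\le k$ members of a family $\mathcal S$. We construct an NW-ALSDP instance whose route is a sequence of disjoint blocks. Each element of $X$ has a block of two points. Each $S\in\mathcal S$ has a block of points $a^S_0,\dots,a^S_{|S|+1}$. The customers are as follows.

- For every two consecutive blocks, a *guard* is adjacent only to the two ends of the leg between them.
- For each $S$, a customer $c_{S,0}$ is adjacent to all points of the block of $S$. Its edges to $a^S_j$ with $j\ge2$ have weight 1.
- For each $S$ and $1\le i\le|S|$, a *helper* $c_{S,i}$ is adjacent to $a^S_i$, to $a^S_{i+1}$, and to both points of the block of every element of $S$.

All other weights are 0. There are exactly $k$ more legs than customers.

In a feasible path each guard covers its own leg, so every other sortie stays within a block. The first leg of the block of $S$ can be covered only by $c_{S,0}$. If that sortie ends at $a^S_1$, it has weight 0, and all helpers of $S$ are needed for the other legs of the block. Otherwise it has weight 1, and we call $S$ *selected*. The leg of each element must therefore be covered by a helper of a selected set that contains the element. Thus the selected sets cover $X$, and their number is the weight of the path.

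Conversely, take a cover by at most $t$ sets, and assign each element to one of these sets that contains it. Suppose that $j$ elements are assigned to $S$, where possibly $j=0$. Serve $c_{S,0}$ from $a^S_0$ to $a^S_{j+1}$. Serve the first $j$ helpers on the legs of those elements, and serve the other helpers on their own legs in the block of $S$. Together with the guards, this gives a feasible path of weight at most $t$.

Lemma 1 and (F1) complete the proof. □

With waiting, a customer can require that one of its neighbors be visited without using up a leg. This leads to stronger lower bounds.

**Theorem 2** Consider the decision version of the ALSDP or the LSDP on line-metric instances with polynomially bounded integer weights.

(a) Suppose that an integer $s$ is given, with the promise that every feasible path within the weight bound skips exactly $s$ points. The problem is W[1]-hard in $s$, and under ETH it has no $\varphi(s)N^{o(s)}$ algorithm for any computable $\varphi$.

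(b) Under SETH, the problem has no $O^*((2-\varepsilon)^m)$ algorithm for any $\varepsilon>0$.

*Proof.* Consider a Hitting Set instance with $h$-element ground set $V$, family $\mathcal E$ and budget $t\le h$. Let $V_1,\dots,V_\ell$ be a partition of $V$ such that each member of $\mathcal E$ meets each part at most once. We construct an ALSDP instance with all weights 0 and with route
$$a_0,\ V_1,\ a_1,\ V_2,\ \dots,\ V_\ell,\ a_\ell,$$
where each part is ordered arbitrarily. Thus $m=h+\ell+1$. For each $a_i$, one customer is adjacent only to $a_i$. For each member of $\mathcal E$, one customer is adjacent exactly to its elements. Finally, $t+\ell$ *universal* customers are adjacent to all points.

A feasible path visits every $a_i$. The customer of a member of $\mathcal E$ is then served by a round trip, since some $a_i$ lies between any two of its neighbors. Hence the set $Y\subseteq V$ of visited elements is a hitting set. The path has $|Y|+\ell$ forward sorties, all of which serve universal customers, and so $|Y|\le t$.

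Conversely, let $Y$ be a hitting set with $|Y|\le t$. Universal customers suffice to connect the points of $Y\cup\{a_0,\dots,a_\ell\}$ in order, and all remaining customers can be served by round trips. Thus the two instances are equivalent. Lemma 1 with bound 0 gives an instance of the required kind.

For (a), take a graph as in (F2). Let $\mathcal E$ be its edge set, let $t=h-s$, and let all parts be singletons. The skipped set $V\setminus Y$ of a feasible path is independent and has at least $s$ elements. It has exactly $s$, because the graph is partitioned into $s$ cliques. Now (F2) applies.

For (b), suppose that there is an $O^*(2^{(1-3\delta)m})$ algorithm with $0<\delta<1/3$. Fix any $d$, and apply (F4) to a Hitting Set instance with sets of size at most $d$. For each resulting family, join two elements if they lie in a common member. This graph has $O(h)$ edges. A greedy coloring has an edge between every two color classes, so it uses $\ell=O(\sqrt h)$ colors. Taking the classes as parts gives $m=h+O(\sqrt h)$. We can therefore solve the original instance in time
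$$2^{\delta h}\,2^{(1-3\delta)(h+O(\sqrt h))}\,h^{O(1)}=O(2^{(1-\delta)h}).$$
Since $\delta$ does not depend on $d$, this contradicts (F3). □

## 4. Fixed-parameter Algorithms

### 4.1 Computing a Multilinear Coefficient

Let $K$ be a field of characteristic two. Let $f_1,\dots,f_p$ be multilinear polynomials over $K$ in the variables $x=(x_1,\dots,x_p)$ and $y=(y_1,\dots,y_\sigma)$. We assume that they have **no constant terms** and are given as lists of monomials. Our goal is to compute
$$\Phi=[x_1\cdots x_p\,y_1\cdots y_\sigma]\ \prod_{i=1}^p f_i \tag{2}$$
in time exponential only in $\sigma$.

Let $L$ be the $p\times p$ matrix over $K$ whose entry $L_{ij}$ is the coefficient of the monomial $x_j$ in $f_i$. In vector notation, write
$$f(x,y)=Lx+g(x,y).$$
Every monomial of $g$ is a single variable $y_j$ or has total degree at least two. Let $J(x,y)=(\partial f_i/\partial x_j)_{i,j}$ be the Jacobian matrix with respect to $x$. We first treat the case where $L$ is invertible.

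**Procedure Coefficient**

**Input:** Polynomials $f_1,\dots,f_p$ as above, with $L$ invertible.

**Output:** The value $\Phi$.

1: $\Psi:=0$;

2: **for** each $T\subseteq\{1,\dots,\sigma\}$ **do**, computing in $K[\tau]/(\tau^{\sigma+1})$:

3: &emsp;Let $\eta_j:=\tau$ for $j\in T$, and $\eta_j:=0$ for $j\notin T$;

4: &emsp;Starting from $\zeta:=0$, repeat $\zeta:=L^{-1}g(\zeta,\eta)$ exactly $\sigma$ times;

5: &emsp;$\Psi:=\Psi+[\tau^\sigma]\det J(\zeta,\eta)$

6: **end for**;

7: **return** $\Psi$.

**Lemma 2** Procedure Coefficient uses $2^\sigma N^{O(1)}$ field operations and stores $N^{O(1)}$ field elements.

*Proof.* An element of $K[\tau]/(\tau^{\sigma+1})$ consists of $\sigma+1$ field elements, so Line 4 and the evaluation of $J$ take polynomially many operations. All entries of $\zeta$ and $\eta$ are divisible by $\tau$, and hence $L^{-1}J(\zeta,\eta)$ is the identity matrix modulo $\tau$. Gaussian elimination on this matrix therefore meets only invertible diagonal pivots, and it computes the determinant with polynomially many operations. The $2^\sigma$ iterations reuse the same storage. □

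To prove correctness, we perform Line 4 symbolically. Define vectors over $K[y]$ by
$$\xi^{(0)}=0,\qquad \xi^{(i+1)}=L^{-1}g(\xi^{(i)},y),$$
and put $\xi=\xi^{(\sigma)}$. Let $B=K[y]/(y_1^2,\dots,y_\sigma^2)$.

**Lemma 3** In the ring $B$, it holds that $f(\xi,y)=0$ and $\xi_j^2=0$ for every $j$.

*Proof.* Let $\mathfrak a$ be the ideal of $K[y]$ generated by $y_1,\dots,y_\sigma$. Since $g$ has no constant terms, all entries of every $\xi^{(i)}$ belong to $\mathfrak a$. Squaring is additive in characteristic two, and the square of a nonconstant monomial vanishes in $B$. This gives $\xi_j^2=0$.

Let $u$ and $v$ be vectors with entries in $\mathfrak a$ such that $u\equiv v\pmod{\mathfrak a^i}$, where $i\ge1$. We claim that
$$g(u,y)\equiv g(v,y)\pmod{\mathfrak a^{i+1}}. \tag{3}$$
A monomial $y_j$ takes the same value on both sides. In a monomial of degree at least two, replace the entries of $u$ by those of $v$ one factor at a time. Each change is an element of $\mathfrak a^i$ multiplied by at least one further factor from $\mathfrak a$. This proves Eq. (3).

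We have $\xi^{(1)}\equiv\xi^{(0)}\pmod{\mathfrak a}$. By induction, Eq. (3) gives $\xi^{(i+1)}\equiv\xi^{(i)}\pmod{\mathfrak a^{i+1}}$. Since the characteristic is two,
$$f(\xi,y)=L\bigl(\xi^{(\sigma)}+\xi^{(\sigma+1)}\bigr)\equiv0\pmod{\mathfrak a^{\sigma+1}}.$$
Every monomial of degree greater than $\sigma$ in $y$ repeats a variable, and so vanishes in $B$. □

**Lemma 4** If $L$ is invertible, then
$$\Phi=[y_1\cdots y_\sigma]\ \det J(\xi,y). \tag{4}$$

*Proof.* We work in $B[x]$, with coefficients taken in $B$. We first show that every $F\in B[x]$ satisfies
$$[x_1\cdots x_p]\,F(x+\xi)=[x_1\cdots x_p]\,F(x). \tag{5}$$
By linearity, it suffices to consider $F=\prod_jx_j^{d_j}$.

- If some $d_j=0$, neither polynomial involves $x_j$, and both sides are 0.
- If some $d_j\ge2$, then $(x_j+\xi_j)^2=x_j^2$ by Lemma 3. Both polynomials are divisible by $x_j^2$, and both sides are 0.
- If every $d_j=1$, both sides are 1.

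Next, expand $f_i(x+\xi,y)$ in powers of $x$. Its constant term vanishes by Lemma 3, so
$$f_i(x+\xi,y)=\sum_{j=1}^pJ_{ij}(\xi,y)\,x_j+(\text{terms of degree at least 2 in }x).$$
In the product of these $p$ polynomials, a term of degree $p$ in $x$ must take a linear term from every factor. The coefficient of $x_1\cdots x_p$ is thus the permanent of $J(\xi,y)$, which equals its determinant in characteristic two. By Eq. (5),
$$[x_1\cdots x_p]\prod_{i=1}^pf_i(x,y)=\det J(\xi,y)\quad\text{in }B.$$
Passing from $K[y]$ to $B$ does not change the coefficient of $y_1\cdots y_\sigma$. Taking this coefficient on both sides gives Eq. (4). □

**Theorem 3** Let $K$ have characteristic two and at least $2p+1$ elements. For multilinear polynomials $f_1,\dots,f_p$ in $p+\sigma$ variables without constant terms, the value $\Phi$ can be computed deterministically with $2^\sigma N^{O(1)}$ field operations and $N^{O(1)}$ stored field elements. The matrix $L$ need not be invertible.

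*Proof.* Suppose first that $L$ is invertible, and put $D(y)=\det J(\xi,y)\in K[y]$. Substituting $\eta$ for $y$ is a ring homomorphism, so Line 5 adds $[\tau^\sigma]D(\eta)$. This is the sum of the coefficients of those monomials of $D$ that have degree $\sigma$ and use only variables indexed by $T$.

A monomial of degree $\sigma$ with $j$ distinct variables is counted for $2^{\sigma-j}$ sets $T$. This number is even unless the monomial is $y_1\cdots y_\sigma$. By Lemma 4 the procedure returns $\Phi$, and Lemma 2 gives the bounds.

For general $L$, replace each $f_i$ by $f_i+\lambda x_i$. The resulting coefficient $\Phi(\lambda)$ is a polynomial in $\lambda$ of degree at most $p$. The new matrix is $L+\lambda I$, whose determinant is monic of degree $p$ in $\lambda$. Among any $2p+1$ field elements, at least $p+1$ therefore make it invertible. We compute $\Phi(\lambda)$ at these elements and obtain $\Phi(0)$ by interpolation. □

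### 4.2 Assigning Bundles

The following problem contains the combinatorial core of the routing models.

**The Bundle Assignment Problem – BAP**

**Instance:** A set $A$ of $p\ge1$ agents and a set $U$ of $p+\sigma$ items. Each agent $a$ has a list $\mathcal F_a$ of nonempty subsets of $U$, called *bundles*, with costs $\gamma(a,S)\in\{0,\dots,W\}$. We call $\sigma$ the *surplus*.

**Feasible Solution:** An *assignment*, that is, a choice of bundles $S_a\in\mathcal F_a$, $a\in A$, that partition $U$.

**Objective:** Minimize $\sum_{a\in A}\gamma(a,S_a)$.

For $\sigma=0$, this is minimum cost bipartite perfect matching.

**Theorem 4** A randomized algorithm finds an optimal assignment in $O^*(2^\sigma)$ time and polynomial space.

*Proof.* Introduce a variable $x_u$ for each item, a variable $z_{a,S}$ for each listed pair, and one more variable $\theta$. Set
$$f_a=\sum_{S\in\mathcal F_a}z_{a,S}\,\theta^{\gamma(a,S)}\prod_{u\in S}x_u.$$
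The coefficient of $\prod_{u\in U}x_u$ in $\prod_af_a$ is
$$\sum_{v=0}^{pW}\theta^vQ_v(z),\qquad\text{where}\quad Q_v(z)=\sum_{\text{assignments of cost }v}\ \prod_{a\in A}z_{a,S_a}. \tag{6}$$
Distinct assignments give distinct monomials. Hence, over any field, $Q_v$ is nonzero exactly when an assignment of cost $v$ exists.

Let $|K|$ be the least power of two greater than $p(W+2N+2)$, and choose the values $z_{a,S}\in K$ independently and uniformly. Since bundles are nonempty, no $f_a$ has a constant term. For each value of $\theta$, Theorem 3 therefore evaluates Eq. (6), with any $\sigma$ item variables in the role of $y$. Interpolation from $pW+1$ values of $\theta$ gives all the values $Q_v(z)$.

By the Schwartz–Zippel lemma [21], a nonzero polynomial of degree $p$ vanishes at a random point with probability at most $p/|K|$. Thus we can test for an assignment of cost $v$, with no false positives and with error probability at most $p/|K|$. The least $v^*$ with $Q_{v^*}(z)\ne0$ is the optimum, with the same bound on the error. If there is no such $v^*$, we report failure.

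To construct an assignment, examine the pairs $(a,S)$ in turn. Delete a pair whenever a fresh test confirms that an assignment of cost $v^*$ exists without it. If no test errs, such an assignment survives, and every surviving pair belongs to every surviving assignment of cost $v^*$. The surviving pairs then form an optimal assignment. We check feasibility before returning them.

There are at most $N+1$ tests, so the total error probability is at most $(N+1)p/|K|<1/2$. □

### 4.3 Algorithms for the Four Models

For $Z\subseteq R$, a *$Z$-path* is a feasible path that visits all points of $Z$ and waits only at points of $Z$. In a no-wait model, every feasible path is an $\emptyset$-path.

Fix $Z$ and integers $\sigma\ge0$ and $0\le b\le n$, and put $\rho=k+b-\sigma$. Call $(\sigma,b)$ *admissible* if $\rho\ge0$, where we also require $\rho=0$ if the model forbids rides, and $b=0$ if it forbids round trips. For an admissible pair, we define a BAP instance $I(Z,\sigma,b)$.

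The items are the $m-1$ legs and $b$ *tokens*. The agents are the $n$ customers and $\rho$ *riders*. The surplus is therefore $\sigma$. The bundles are as follows.

- A customer $c$ may take $\{e_i,\dots,e_{j-1}\}$ if $(i,c,j)$ is a forward sortie and none of $r_{i+1},\dots,r_{j-1}$ lies in $Z$. The cost is the weight of the sortie.
- A customer with a neighbor in $Z$ may take any single token. The cost is the least weight of a round trip to that customer from a point of $Z$.
- A rider may take any single leg. The cost is the weight of the ride.

**Lemma 5** The optimum of $I(Z,\sigma,b)$ equals the least weight of a $Z$-path with $\sigma$ skipped points and $b$ round trips. Every assignment can be converted in polynomial time into such a path whose weight is the cost of the assignment.

*Proof.* Such a path has $\rho$ rides by Eq. (1). Give their legs to the riders, give each customer on a forward sortie the legs that the sortie covers, and give one token to each other customer. This is an assignment whose cost is at most the weight of the path.

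Conversely, in an assignment, the bundles of legs partition the route into intervals. The corresponding sorties and rides, taken in route order, lead from $r_1$ to $r_m$ and visit all of $Z$. Exactly $b$ customers hold tokens. For each of them, insert its cheapest round trip from $Z$. The result is a $Z$-path of the stated weight, and it skips $\sigma$ points by Eq. (1). □

**Theorem 5** In each of the four models with integer weights, given $Z\subseteq R$ and $s\le m$, a randomized algorithm finds a minimum weight $Z$-path among those that skip at most $s$ points. It uses $O^*(2^s)$ time and polynomial space.

*Proof.* Apply Theorem 4 to $I(Z,\sigma,b)$ for every admissible pair with $\sigma\le s$. Convert the assignments by Lemma 5, and return a lightest path. There are at most $(s+1)(n+1)$ instances, each of polynomial size and with costs at most $2W$. The algorithm succeeds whenever the call for the pair of a fixed optimal path succeeds. □

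**Corollary 1** For the NW-ALSDP and the NW-LSDP with integer weights and $k=m-n-1$ spare points, a randomized algorithm finds an optimal path in $O^*(2^k)$ time and polynomial space. With exponential space, an optimal path can also be found in $O^*(2^{m/2})$ time.

*Proof.* For the first claim, use Observation 1 and apply Theorem 5 with $Z=\emptyset$ and $s=k$.

Alternatively, dynamic programming over the current point and the set of customers already served takes $O^*(2^n)$ time. Since $n+k=m-1$, the faster of the two algorithms gives the second claim. □

For the models with waiting, we choose $Z$ by the random separation method of Cai et al. [6].

**Corollary 2** Let an instance of the ALSDP or the LSDP with integer weights be given, together with $s,q\le m$. Suppose that a feasible path $P$ skips at most $s$ points and waits at no more than $q$ distinct points. A randomized algorithm finds a feasible path of weight at most $w(P)$ that skips at most $s$ points, in
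$$O^*\!\left(2^s\binom{s+q}{s}\right)$$
time and polynomial space. The returned path may wait at more than $q$ points.

*Proof.* If $q=0$, apply Theorem 5 with $Z=\emptyset$. If $s=0$, apply it with $Z=R$.

Otherwise, put each point in $Z$ independently with probability $\alpha=q/(s+q)$. The skipped points and the waiting points of $P$ are disjoint, so $P$ is a $Z$-path with probability at least $\alpha^q(1-\alpha)^s$. The number $\binom{s+q}{s}\alpha^q(1-\alpha)^s$ is the largest of the $s+q+1$ probabilities of a binomial distribution. Hence
$$\alpha^q(1-\alpha)^s\ge\frac1\Lambda,\qquad\text{where}\quad\Lambda=(s+q+1)\binom{s+q}{s}.$$
Apply Theorem 5 to $2\Lambda$ independent choices of $Z$, and return a lightest path. The failure probability is at most $(1-1/(2\Lambda))^{2\Lambda}<1/2$. □

Since $q\le m$, Theorem 2(a) shows that this time bound cannot be replaced by $O^*(\varphi(s)\,q^{o(s)})$ under ETH.

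The base in Theorem 2(b) is also tight. Enumerate the set of visited points and the number $b$, and treat each gap between consecutive visited points as one item, which a rider may take only if it is a single leg. All bundles in Lemma 5 then become singletons. Bipartite matching thus solves the ALSDP and the LSDP in $O^*(2^m)$ time.

Finally, Lemma 5 uses only a table of the permitted steps and their costs. The algorithms therefore also apply if some sorties are excluded by a range limit, or if each sortie is charged the maximum of the drone's and the truck's travel times.

## 5. Approximation Algorithms

We now allow arbitrary nonnegative rational weights, written in binary. Standard cost scaling removes the dependence on $W$.

**Theorem 6** For the BAP with nonnegative rational costs and $0<\varepsilon\le1$, a randomized algorithm finds an assignment of cost at most $1+\varepsilon$ times the optimum. It uses $2^\sigma(N/\varepsilon)^{O(1)}$ time and $(N/\varepsilon)^{O(1)}$ space.

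*Proof.* For each cost value $M$ in the input, discard the pairs of cost greater than $M$. If $M>0$, put $\mu=\varepsilon M/p$ and replace each remaining cost $\gamma$ by $\lfloor\gamma/\mu\rfloor\le p/\varepsilon$. If $M=0$, keep the zero costs. Apply Theorem 4 to each instance, and return the best assignment under the original costs.

Let $M$ be the largest cost used by a fixed optimal assignment, so that $M\le\mathrm{OPT}$. With probability at least $1/2$, the call for this $M$ succeeds. If $M=0$, it returns an assignment of cost 0. Otherwise, it returns an assignment of rounded cost at most $\mathrm{OPT}/\mu$. Rounding loses less than $\mu$ for each of the $p$ agents, so the original cost is at most
$$\mathrm{OPT}+p\mu=\mathrm{OPT}+\varepsilon M\le(1+\varepsilon)\,\mathrm{OPT}.$$
□

Lemma 5 does not require integer weights. Using Theorem 6 in place of Theorem 4 in the proof of Theorem 5, with $Z=\emptyset$ and $s=k$, gives the following.

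**Corollary 3** For the NW-ALSDP and the NW-LSDP with $k$ spare points and arbitrary nonnegative rational weights, a randomized algorithm finds a path of weight at most $1+\varepsilon$ times the optimum in $2^k(N/\varepsilon)^{O(1)}$ time, for any $0<\varepsilon\le1$.

## 6. Conclusion

The matching case $m=n+1$ of the no-wait models is the first of a range of tractable cases. Each spare rendezvous point only doubles our time bound. With $O(\log n)$ spare points, we obtain a randomized polynomial-time exact algorithm for polynomially bounded integer weights, and a randomized fully polynomial approximation scheme for arbitrary nonnegative rational weights. The no-wait rule is essential, since the models with waiting are W[1]-hard in the number of skipped points.

Three questions remain. We do not know whether the algorithm can be made deterministic, or whether exact optimization is fixed-parameter tractable in $k$ when the weights are written in binary. We also do not claim that the base 2 in Corollary 1 is optimal. By Theorem 1, a smaller base would carry over to Set Cover with sets of unrestricted size, but Chen et al. [7] have recently announced a refutation of the Set Cover Conjecture. It would be interesting to know whether their methods can be combined with Lemma 4.
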